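# OPTIMAL CONSTANTS AND A STRICT SADDLE COUNTEREXAMPLE FOR THE AUBIN CRITERION RELATIVE TO NONCONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Chao proved that, under local closedness, bounded graphical derivatives imply the Aubin property relative to a paratingentially Lipschitzian set $\Omega\subset\mathbb R^n$. On such a set, each chord near the reference point is at most $\kappa$ times as long as its projection onto the tangent cone. Their estimate of the Lipschitz modulus loses a factor of order $\kappa^2$. We prove that the best factor valid in all dimensions is exactly $\kappa$, and that curves in dimension $O(\log\kappa)$ come within any fixed percentage of it. In the plane we determine the best factor for every $\kappa$. It comes from a pair of logarithmic spirals and never exceeds $2\pi/3$. This suggests that, in a fixed dimension, it might suffice that distance functions from points of $\Omega$ have no spurious local minimizers on $\Omega$. We disprove this in $\mathbb R^4$. There is a closed hypersurface, smooth except at one point, on which all spurious critical points of these functions are strict saddles and the criterion fails.

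**Keywords.** Relative Aubin property; Aubin criterion; Paratingentially Lipschitzian sets; Optimal constants; Increasing chords; Strict saddles.

## 1. INTRODUCTION

When the parameter of a model is confined to a set $\Omega\subset\mathbb R^n$, the stability of its solution mapping $S$ is measured by the relative Lipschitz modulus $\operatorname{lip}_\Omega S(\bar x;\bar y)$ [1]. One would like to estimate this modulus by $c_S$, the upper limit of the inner norms of the graphical derivatives along $\Omega$ (Definition 2.2). Without constraints the two numbers coincide, by the Aubin criterion [2]. Exact coderivative formulas are available for convex sets [3] and smooth manifolds [4].

Shi and Chao [5] showed that the criterion fails on a cusp, and recovered it for sets satisfying
$$\|x'-x\|\le\kappa\,\|\operatorname{Proj}_{T_\Omega(x)}(x'-x)\|\qquad\text{for all }x,x'\in\Omega\text{ near }\bar x. \tag{1.1}$$
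Under local closedness, their Theorem 3.2 gives
$$c_S\le\operatorname{lip}_\Omega S(\bar x;\bar y)\le\frac{c_S+\theta}{1-\theta},\qquad\theta:=\sqrt{1-\kappa^{-2}}.$$
After rescaling the values of $S$, the upper estimate becomes $\kappa^2(1+\theta)c_S$. We ask how far this estimate can be lowered, and whether (1.1) can be replaced by its natural second-order relaxation. Let $K_n(\kappa)$ denote the best factor in front of $c_S$ in dimension $n$.

Our first contribution is the pair of bounds (Theorem 3.1)
$$\Big(\kappa^{-2}+(1-\kappa^{-2})\,2^{-\lfloor(n-1)/2\rfloor}\Big)^{-1/2}\le K_n(\kappa)\le\kappa. \tag{1.2}$$
Thus the optimal dimension-free factor is $\kappa$. The upper bound compares intrinsic and Euclidean distances in $\Omega$. For single-valued functions this principle goes back to Whitney [6]; see [7] for metric spaces and [8] for the intrinsic geometry of amenable and prox-regular sets. The lower bound uses screw lines in the sense of von Neumann and Schoenberg [9], with widely separated frequencies.

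Our second contribution is the exact value in the plane (Theorem 4.1). For $\kappa>1$,
$$K_2(\kappa)=\kappa\Big(2-\frac1{\cos\varphi}\Big),\qquad\text{where }\varphi\in(0,\pi/3)\text{ solves }\ \varphi=\sqrt{\kappa^2-1}\,\log(2\cos\varphi). \tag{1.3}$$
In particular, $\sup_\kappa K_2(\kappa)=2\pi/3$. For $\kappa=10$, the factor from [5] is about $199.5$, the dimension-free optimum is $10$, and the planar optimum is about $1.887$.

The number $2\pi/3$ is Rote's sharp bound [10] on the ratio of length to endpoint distance for planar arcs with increasing chords, studied earlier by Larman and McMullen [11]. We use Rote's idea of making an arc convex by sorting its tangent directions. Sharp bounds under one-directional angle conditions, where logarithmic spirals also appear, are given in [12, 13]. Our passage from sets to shortest arcs is related to an argument for polygons in [14]. As far as we know, the two-directional bound behind (1.3) is new.

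Our third contribution concerns the hypothesis. Condition (1.1) says, quantitatively, that no point $x\ne x'$ is stationary for minimizing $\|\cdot-x'\|^2$ over $\Omega$. Since the planar estimate does not deteriorate as $\kappa\to\infty$, one may hope that in a fixed dimension it is enough to exclude spurious local minimizers. Arcs support this hope. For a compact arc that condition forces increasing chords, so the intrinsic and Euclidean distances are comparable with a constant depending only on $n$ [15].

Theorem 5.1 shows that the hope is false in $\mathbb R^4$, even if every spurious stationary point is a strict saddle. In our example $c_S=0$, while $S$ violates a modulus of continuity prescribed in advance. The construction uses corrugations of the kind introduced by Nash and Kuiper [16, 17]. The additional task is to prevent the corrugations from creating any local minimizer of any of the distance functions.

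Section 2 collects definitions. Sections 3 and 4 prove (1.2) and (1.3), Section 5 constructs the counterexample, and Section 6 records what remains open.

**Notation.** Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\angle(u,v)\in[0,\pi]$ is the angle between nonzero vectors. We identify $\mathbb R^2$ with $\mathbb C$. The infimum of the lengths of curves in $\Omega$ from $a$ to $b$ is $d_\Omega(a,b)$. Given $\kappa\ge1$, we put $\alpha:=\arccos(1/\kappa)$, so that $\theta=\sin\alpha$.

## 2. PRELIMINARIES

**Definition 2.1** (Tangent Cone and Graphical Derivative, [1])**.** The cone $T_\Omega(x)$ consists of all limits of $(x_k-x)/t_k$ with $x_k\in\Omega$ and $t_k\downarrow0$. For $S:\mathbb R^n\rightrightarrows\mathbb R^m$, set $DS(x;y)(u):=\{v:(u,v)\in T_{\operatorname{gph}S}(x,y)\}$.

**Definition 2.2** (Relative Modulus and Derivative Bound, [1, 5])**.** Let $S|_\Omega$ be the mapping with graph $\operatorname{gph}S\cap(\Omega\times\mathbb R^m)$, and suppose this graph is locally closed at its point $(\bar x,\bar y)$. Then $\operatorname{lip}_\Omega S(\bar x;\bar y)$ is the infimum of those $l\ge0$ for which
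$$d(y,S(x'))\le l\|x-x'\|$$
holds for all $(x,y)\in\operatorname{gph}S|_\Omega$ near $(\bar x,\bar y)$ and all $x'\in\Omega$ near $\bar x$. Its finiteness is the Aubin property relative to $\Omega$. We write
$$c_S:=\limsup_{(x,y)\to(\bar x,\bar y)}\ \sup_{u\in T_\Omega(x)\cap\mathbb B}\ \inf\{\|v\|:v\in DS|_\Omega(x;y)(u)\},$$
where $(x,y)$ ranges over $\operatorname{gph}S|_\Omega$, the reference point included.

**Definition 2.3** (Paratingentially Lipschitzian Sets, [5])**.** The modulus $\operatorname{PLip}_\Omega(\bar x)$ is the infimum of the constants $\kappa$ for which (1.1) holds. The set is paratingentially Lipschitzian at $\bar x$ if this modulus is finite.

For a closed cone $T$, every projection of $w$ onto $T$ has norm $\max\{\langle u,w\rangle:u\in T\cap\mathbb B\}$. Hence, for $x\ne x'$, the inequality in (1.1) means that
$$\angle(u,x'-x)\le\alpha\quad\text{for some unit vector }u\in T_\Omega(x). \tag{2.1}$$

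**Definition 2.4** (Optimal Constant)**.** For $\kappa\ge1$, let $K_n(\kappa)$ be the least $K$ such that $\operatorname{lip}_\Omega S(\bar x;\bar y)\le Kc_S$ whenever $\Omega\subset\mathbb R^n$ is locally closed at $\bar x$, $\operatorname{PLip}_\Omega(\bar x)\le\kappa$, and $S$ is as in Definition 2.2, with $m$ arbitrary and $c_S<\infty$. Clearly $K_n$ is nondecreasing.

**Definition 2.5** ($\alpha$-Arc)**.** Let $0<\alpha<\pi/2$. An injective curve $\gamma$, parameterized by arc length, is an $\alpha$-arc if for almost every $t$,
$$\angle\Big(\gamma'(t),\frac{\gamma(s)-\gamma(t)}{s-t}\Big)\le\alpha\qquad\text{for all }s\ne t. \tag{2.2}$$
If its domain is $[0,L]$, its *detour* is $L/\|\gamma(L)-\gamma(0)\|$.

If $\gamma$ is piecewise $C^1$, then (2.2) holds for all one-sided derivatives, by continuity. The vectors within angle $\alpha$ of a given vector form, together with $0$, a convex cone. Adding $\gamma(t)-\gamma(0)$ and $\gamma(L)-\gamma(t)$ therefore gives
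$$\angle(\gamma'(t),\gamma(L)-\gamma(0))\le\alpha\qquad\text{for almost every }t. \tag{2.3}$$

## 3. THE OPTIMAL DIMENSION-FREE CONSTANT

**3.1. Upper Bound.** We first turn (2.1) into a statement about curves.

**Lemma 3.1** (Descent Curves)**.** *Let $\Omega$ be locally closed at $\bar x$ and let $\kappa>\max\{1,\operatorname{PLip}_\Omega(\bar x)\}$. Any distinct $a,b\in\Omega$ near $\bar x$ are joined by a curve in $\Omega$ of length at most $\kappa\|a-b\|$, all of whose points $z\ne a$ satisfy $\angle(z-a,b-a)\le\alpha$.*

*Proof.* Put
$$C:=\{z\in\Omega:\|z-a\|+\kappa\|z-b\|\le\kappa\|a-b\|\}.$$
For $a,b$ near $\bar x$, this set is compact, and (1.1) holds at its points with a constant smaller than $\kappa$. By (2.1), for each $z\in C\setminus\{b\}$ there are points $z'\in\Omega$ arbitrarily close to $z$ with
$$\|z'-z\|+\kappa\|z'-b\|<\kappa\|z-b\|. \tag{3.1}$$
These points lie in $C$ by the triangle inequality.

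Fix $\varepsilon>0$. Let $\rho(z)\in[0,\infty]$ be the infimum of the lengths of polygonal lines from $a$ to $z$ with vertices in $C$ and edges shorter than $\varepsilon$. For $z,z'\in C$ with $\|z-z'\|<\varepsilon$ we have $\rho(z')\le\rho(z)+\|z-z'\|$. Thus $\rho+\kappa\|\cdot-b\|$ attains its minimum on $C$, and the minimum is at most $\kappa\|a-b\|$. By (3.1) the minimizer is $b$. Hence $\rho(b)\le\kappa\|a-b\|$. Letting $\varepsilon\downarrow0$ and applying the Arzelà–Ascoli theorem, we obtain a curve in $C$ of the required length.

Finally, let $e:=(b-a)/\|b-a\|$. Since $\|z-b\|\ge\|a-b\|-\langle z-a,e\rangle$, every $z\in C$ satisfies $\|z-a\|\le\kappa\langle z-a,e\rangle$. □

**Proposition 3.1** (Estimate by Intrinsic Distance)**.** *Let $\Omega$ be locally closed and paratingentially Lipschitzian at $\bar x$. Suppose that $Q\ge1$ and $d_\Omega(a,b)\le Q\|a-b\|$ for $a,b\in\Omega$ near $\bar x$. Then $\operatorname{lip}_\Omega S(\bar x;\bar y)\le Qc_S$ for every $S$ as in Definition 2.2.*

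*Proof.* We may assume $c_S<\infty$. Fix $c>c_S$ and $\kappa>\kappa_0>\max\{1,\operatorname{PLip}_\Omega(\bar x)\}$. Let $G$ be the intersection of $\operatorname{gph}S|_\Omega$ with a small closed ball around $(\bar x,\bar y)$. Then $G$ is compact, and
$$\forall(x,y)\in G,\ \forall u\in T_\Omega(x),\ \exists v\in DS|_\Omega(x;y)(u)\ \text{ with }\ \|v\|\le c\|u\|. \tag{3.2}$$

Take $(a,y_0)\in G$ near $(\bar x,\bar y)$ and $b\in\Omega$ near $\bar x$. Minimize $\|y-y_0\|+\kappa c\|x-b\|$ over $G$. The minimum is at most $\kappa c\|a-b\|$, so a minimizer $(x,y)$ is interior to the ball.

Suppose $x\ne b$. Choose a unit vector $u\in T_\Omega(x)$ with $\langle u,b-x\rangle\ge\|b-x\|/\kappa_0$, and choose $v$ by (3.2). Along a sequence in the graph realizing $(u,v)$ with steps $t_k\downarrow0$, the objective changes by at most $t_k(c-\kappa c/\kappa_0)+o(t_k)$, which is eventually negative. Therefore $x=b$, and
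$$d(y_0,S(b))\le\kappa c\|a-b\|. \tag{3.3}$$

Now take $(a,y_0)$ and $b$ still closer to the reference points, and put $\psi(x):=d(y_0,S(x))$. By (3.3) and local closedness, for $x\in\Omega$ near $\bar x$ this distance is attained at a point near $\bar y$. Applying (3.3) at that point shows that $\psi$ is Lipschitz on $\Omega$ near $\bar x$.

Let $\gamma$ be a unit-speed curve in $\Omega$ from $a$ to $b$ of length at most $(Q+\varepsilon)\|a-b\|$, where $0<\varepsilon<1$. Let $t$ be a point of differentiability of $\gamma$ and $\psi\circ\gamma$. Apply (3.2) with $u=\gamma'(t)$ at a point $y\in S(\gamma(t))$ nearest to $y_0$. This gives $t_k\downarrow0$ and $u_k\to u$ with $\gamma(t)+t_ku_k\in\Omega$ and
$$\psi(\gamma(t)+t_ku_k)\le\psi(\gamma(t))+ct_k+o(t_k).$$
Since $\psi$ is Lipschitz, the left side equals $\psi(\gamma(t+t_k))+o(t_k)$. Thus $(\psi\circ\gamma)'\le c$ almost everywhere, and $\psi(b)\le c(Q+\varepsilon)\|a-b\|$. Let $\varepsilon\downarrow0$ and $c\downarrow c_S$. □

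**3.2. Lower Bound.** The constants $K_n(\kappa)$ are local. The next lemma converts a single arc into a local example.

**Lemma 3.2** (Localization)**.** *If $\kappa>1$ and $\mathbb R^n$ contains a piecewise $C^1$ $\alpha$-arc of detour $D$, then $K_n(\kappa)\ge D$.*

*Proof.* Normalize the arc $\Gamma$ to run from $0$ to a unit vector $e$. Prolong it at both ends by rays with velocity $e$. The result is again an $\alpha$-arc. Indeed, at a point of $\Gamma$, a new forward-oriented chord is an old one plus a positive multiple of $e$, so (2.2) follows from (2.3). At a point of a ray it follows because all velocities are within angle $\alpha$ of $e$.

Obtain $\Omega$ from the line $\mathbb Re$ by replacing, for each $j\ge1$, the segment from $2^{-j}e$ to $(2^{-j}+4^{-j})e$ with $\Gamma_j:=2^{-j}e+4^{-j}\Gamma$. Let $\beta$ be the arc length parameterization of $\Omega$ with $\beta(0)=0$, oriented by $e$. It is bi-Lipschitz by (2.3), it is piecewise $C^1$ away from $0$, and $\beta(t)=te+O(t^2)$.

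Take distinct $x,x'\in\Omega$. Unless they lie on two different copies $\Gamma_j$, they belong to one prolonged copy whose tangent cone at $x$ is $T_\Omega(x)$, and (2.1) holds. If they lie on different copies, the angle between $x'-x$ and the appropriate one of $\pm e$ tends to zero as $x,x'\to0$. Then (2.3) gives (2.1) with $\alpha+o(1)$. Hence $\operatorname{PLip}_\Omega(0)\le\kappa$.

Define $S(\beta(t)):=\{t\}$, with empty values outside $\Omega$. Its graph is closed. Since $\beta$ has unit one-sided derivatives everywhere, $c_S=1$ at $(0,0)$. The endpoints of the arcs $\Gamma_j$ show that $\operatorname{lip}_\Omega S(0;0)\ge D$. □

**Theorem 3.1** (Optimal Dimension-Free Constant)**.** *The bounds (1.2) hold for all $n\ge1$ and $\kappa\ge1$. In particular, $\sup_nK_n(\kappa)=\kappa$. For $0<\varepsilon<1$,*
$$K_n(\kappa)\ge\frac{\kappa}{\sqrt{1+\varepsilon}}\qquad\text{whenever }n\ge2\lceil\log_2(\kappa^2/\varepsilon)\rceil+1.$$

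*Proof.* The upper bound follows from Proposition 3.1 and Lemma 3.1, applied with constants decreasing to $\kappa$.

Put $N:=\lfloor(n-1)/2\rfloor$. If $N=0$ or $\kappa=1$, the lower bound is $1$, and a linear function on a line gives it. Otherwise fix $0<\vartheta<\theta$ and set
$$b_j:=\vartheta^22^{j-N-1}\quad(1\le j\le N),\qquad b_0:=1-\sum_{j=1}^Nb_j=1-\vartheta^2+\vartheta^22^{-N}.$$
For a large integer $\Lambda$, let $\lambda_j:=\Lambda^{2j}$ and define
$$\gamma(t):=\Big(\sqrt{b_0}\,t,\ \sqrt{b_1}\,\frac{e^{i\lambda_1t}}{i\lambda_1},\ \dots,\ \sqrt{b_N}\,\frac{e^{i\lambda_Nt}}{i\lambda_N}\Big)\in\mathbb R\times\mathbb C^N\subset\mathbb R^n,\qquad0\le t\le2\pi.$$
This is an injective unit-speed curve of detour $b_0^{-1/2}$. With $h:=|s-t|>0$,
$$\Big\|\gamma'(t)-\frac{\gamma(s)-\gamma(t)}{s-t}\Big\|^2=\sum_{j=1}^Nb_j\,\mu(\lambda_jh),\qquad\mu(x):=1-\frac{2\sin x}{x}+\frac{2(1-\cos x)}{x^2}. \tag{3.4}$$
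We have $\mu\le2$. For $0<x\le\pi$ this follows from $\sin x\ge0$ and $2(1-\cos x)\le x^2$. For $x\ge\pi$,
$$\mu(x)\le1+2x^{-2}+2x^{-1}\sqrt{1+x^{-2}}<2.$$

Put $\delta:=\theta^2-\vartheta^2$. Since $\mu(0+)=0$ and $\mu(\infty)=1$, we can choose $\Lambda$ so that $\mu\le\delta$ on $(0,1/\Lambda]$ and $\mu\le1+\delta$ on $[\Lambda,\infty)$. If all $\lambda_jh\le1/\Lambda$, the sum in (3.4) is at most $\delta$. Otherwise let $j$ be the first index with $\lambda_jh>1/\Lambda$. Then $\lambda_kh>\Lambda$ for $k>j$, and the sum is at most
$$2b_j+\sum_{k>j}b_k+\delta=\vartheta^2+\delta=\sin^2\alpha.$$
A vector within distance $\sin\alpha$ of a unit vector makes an angle at most $\alpha$ with it. So $\gamma$ is an $\alpha$-arc. Apply Lemma 3.2 and let $\vartheta\uparrow\theta$. □

## 4. THE OPTIMAL CONSTANT IN THE PLANE

Let $\kappa>1$. The function $\psi\mapsto\psi\cot\alpha-\log(2\cos\psi)$ is strictly increasing on $[0,\pi/2)$. It is negative at $0$ and positive at $\pi/3$. It is also positive at $\alpha$, because $\alpha\cot\alpha>\cos\alpha>\log(2\cos\alpha)$. Its unique zero $\varphi$ therefore satisfies $0<\varphi<\min\{\alpha,\pi/3\}$, and $\varphi$ depends continuously on $\alpha$. Put
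$$D(\alpha):=2\kappa\big(1-e^{-\varphi\cot\alpha}\big)=\kappa\Big(2-\frac1{\cos\varphi}\Big). \tag{4.1}$$

**4.1. The Extremal Arc.** We first solve the problem for arcs.

**Lemma 4.1** (Largest Planar Detour)**.** *Every $\alpha$-arc $\gamma:[0,L]\to\mathbb R^2$ has detour at most $D(\alpha)$. Equality holds for a piecewise $C^1$ $\alpha$-arc.*

*Proof.* Consider the logarithmic spiral
$$\zeta(\psi):=1-e^{-\psi\cot\alpha}e^{-i\psi},\qquad0\le\psi\le\varphi.$$
It starts at $0$, ends on the line $\operatorname{Re}z=1/2$, and satisfies $\zeta'(\psi)=e^{-\psi\cot\alpha}e^{i(\alpha-\psi)}/\sin\alpha$. Let $\Gamma$ consist of this spiral and its mirror image in that line. Then $\Gamma$ joins $0$ to $1$ and has length $D(\alpha)$. Since $\varphi<\alpha$, its tangent angle decreases from $\alpha$ to $-\alpha$, so it is the graph of a concave function.

At a smooth point $z$ of $\Gamma$, the arguments of forward chords lie between $\arg(1-z)$ and the tangent angle. These two angles differ by exactly $\alpha$ on the first half of $\Gamma$. On the second half both lie in $[-\alpha,0]$. Backward chords are handled by symmetry. Thus $\Gamma$ is an $\alpha$-arc.

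Now let $\gamma:[0,L]\to\mathbb C$ be any $\alpha$-arc from $0$ to $1$. By (2.3), $\gamma'=e^{i\tau}$ with $|\tau|\le\alpha$ almost everywhere. We claim that if $E\subset[0,L]$ is measurable, $0<|E|<L$, and $\tau\ge\lambda$ almost everywhere outside $E$, then
$$\arg\int_E\gamma'\ \ge\ \lambda-\alpha. \tag{4.2}$$

To see this, take a nonempty compact set $Z\subset[0,L]\setminus E$ of points at which $\lambda\le\tau\le\alpha$ and (2.2) holds. Each component of $[0,L]\setminus Z$ is an interval with an endpoint in $Z$. By (2.2), the integral of $\gamma'$ over that interval has argument in $[\max\{\lambda-\alpha,-\alpha\},\alpha]$. This range describes a closed convex cone, which therefore contains $\int_{[0,L]\setminus Z}\gamma'$. Letting $Z$ exhaust the complement of $E$ in measure proves (4.2).

Let $\tau^*$ be the nonincreasing rearrangement of $\tau$, and put $\beta(s):=\int_0^se^{i\tau^*}$. This is a concave graph of length $L$ from $0$ to $1$. For $s<L$, write
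$$1-\beta(s)=r(s)e^{-i\psi(s)},\qquad\delta(s):=\tau^*(s)+\psi(s).$$
Concavity gives $0\le\psi\le\alpha$ and $\delta\ge0$. For $0<s<L$, choose a set $E$ of measure $L-s$ with $\tau\le\tau^*(s)$ on $E$ and $\tau\ge\tau^*(s)$ outside $E$, up to null sets. Then $\int_E\gamma'=1-\beta(s)$, and (4.2) gives $\delta(s)\le\alpha$.

Almost everywhere, $r'=-\cos\delta$ and $r\psi'=\sin\delta$. Consequently,
$$(\log r+\psi\cot\alpha)'=\frac{\sin(\delta-\alpha)}{r\sin\alpha}\le0.$$
Since $r(0)=1$ and $\psi(0)=0$, we get $r\le e^{-\psi\cot\alpha}$.

If $\operatorname{Re}\beta(s)\le1/2$, then $r\cos\psi\ge1/2$, which forces $\psi\le\varphi$. So $\beta(s)$ lies on the segment from $1$ to $\zeta(\psi)$, and hence in $\operatorname{conv}\Gamma$. The same argument for the $\alpha$-arc $t\mapsto1-\overline{\gamma(L-t)}$ treats the other half of $\beta$. Perimeter is monotone under inclusion of planar convex sets, so $L+1\le D(\alpha)+1$. □

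**4.2. From Sets to Arcs.** The next lemma needs no smoothness of $\Omega$.

**Lemma 4.2** (Shortest Planar Curves)**.** *Let $\Omega\subset\mathbb R^2$ be locally closed at $\bar x$ and let $\kappa>\max\{1,\operatorname{PLip}_\Omega(\bar x)\}$. Any distinct $a,b\in\Omega$ near $\bar x$ are joined by a shortest curve in $\Omega$, and this curve is an $\alpha$-arc.*

*Proof.* By Lemma 3.1 and local compactness, a shortest curve $\gamma$ exists. It is injective, and we parameterize it by arc length. All curves and points below stay near $\bar x$ when $a$ and $b$ are near $\bar x$.

First, the interior $\Delta$ of any Jordan curve $J\subset\Omega$ near $\bar x$ lies in $\Omega$. Otherwise take $z\in\Delta\setminus\Omega$ and a point $x\in\Omega$ nearest to $z$. The ray from $x$ through $z$ meets $J$ at a point $x'$ beyond $z$. Then $\langle u,x'-x\rangle\le0$ for all $u\in T_\Omega(x)$, contrary to (2.1).

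Next let $\beta$ be a simple arc from $a$ to $b$ contained in the curve of Lemma 3.1. We claim that every closed half-plane $H$ containing $\beta$ contains $\gamma$. Suppose $\gamma(t)\notin H$. Let $(t_1,t_2)$ be the maximal interval around $t$ on which $\gamma$ avoids $\beta$. The arc $\gamma([t_1,t_2])$ and a subarc of $\beta$ form a Jordan curve $J$.

The interior $\Delta$ of $J$ has $\gamma(t)$ on its boundary, so it contains a point outside $H$. On the line through that point parallel to $\partial H$, take a segment with endpoints on $J$ and all other points in $\Delta$. The segment lies in $\Omega$. Its endpoints are outside $H$, so they belong to $\gamma([t_1,t_2])$. The subarc of $\gamma$ between them lies in $J$ and is therefore not the segment. Replacing it by the segment shortens $\gamma$, a contradiction.

The wedge with apex $a$, axis $b-a$ and half-angle $\alpha$ contains $\beta$ and is an intersection of two half-planes. So it contains $\gamma$. Applying this to subarcs of $\gamma$, in either orientation, gives
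$$\angle\big(\gamma(t')-\gamma(t),\,\gamma(s)-\gamma(t)\big)\le\alpha$$
whenever $t'$ lies strictly between $t$ and $s$. Letting $t'\to t$ yields (2.2). □

**Theorem 4.1** (Optimal Planar Constant)**.** *For every $\kappa>1$, one has $K_2(\kappa)=D(\alpha)$. Moreover, $K_2(\kappa)\le2\pi/3$, and $K_2(\kappa)\to2\pi/3$ as $\kappa\to\infty$.*

*Proof.* Lemmas 3.2 and 4.1 give $K_2(\kappa)\ge D(\alpha)$. For every $\alpha'\in(\alpha,\pi/2)$, Lemmas 4.1 and 4.2 and Proposition 3.1 give $K_2(\kappa)\le D(\alpha')$. Let $\alpha'\downarrow\alpha$.

As $\kappa\to\infty$, we have $\cot\alpha\to0$, $\kappa\cot\alpha\to1$ and $\varphi\to\pi/3$. By (4.1), $D(\alpha)\to2\pi/3$. The uniform bound follows because $K_2$ is nondecreasing. □

## 5. FAILURE OF THE CRITERION UNDER A STRICT SADDLE CONDITION

Suppose that $\Omega$ is a smooth hypersurface near $x=F(p)$, where $F$ is a local parameterization. Then $x$ is a critical point of $\frac12\|\cdot-x'\|^2$ on $\Omega$ exactly when $x'-x$ is normal, that is, when $\operatorname{Proj}_{T_\Omega(x)}(x'-x)=0$. Such a point is a *strict saddle* if the Hessian has a negative eigenvalue:
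$$\|\partial_\xi F(p)\|^2-\langle x'-x,\partial_\xi^2F(p)\rangle<0\qquad\text{for some }\xi. \tag{5.1}$$

**Theorem 5.1** (Strict Saddle Counterexample)**.** *Let $\varpi:(0,\infty)\to(0,\infty)$ satisfy $\varpi(0+)=0$. There are a closed set $\Omega\subset\mathbb R^4$ containing $0$ and a continuous function $S:\Omega\to\mathbb R$ with $S(0)=0$ such that:*

(i) *$\Omega$ is homeomorphic to $\mathbb R^3$, the set $\Omega\setminus\{0\}$ is a $C^\infty$ hypersurface, and $T_\Omega(0)$ is a hyperplane.*

(ii) *If $x,x'\in\Omega$ are distinct and $\operatorname{Proj}_{T_\Omega(x)}(x'-x)=0$, then $x\ne0$ and $x$ is a strict saddle of $\frac12\|\cdot-x'\|^2$ on $\Omega$.*

(iii) *$c_S=0$ at $(0,0)$, but*
$$\limsup_{\substack{x,x'\to0\\x,x'\in\Omega,\ x\ne x'}}\frac{|S(x)-S(x')|}{\varpi(\|x-x'\|)}=\infty.$$

*In particular, for $\varpi(t)=t$ the function $S$ does not have the Aubin property relative to $\Omega$ at $(0,0)$.*

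We corrugate a hyperplane repeatedly. Each corrugation bends in one sense on most of its period, and the next one is placed only there and bends in the opposite sense. At a given point, the last active corrugation may have either sign, but it oscillates in only one of three coordinates. The preceding two supply curvatures of opposite signs in the other two. The untouched strips are almost parallel to one another, so they provide no shortcut across the corrugations.

**5.1. The Building Block.** Write $p=(w,z)\in\mathbb R\times\mathbb R^2$, and regard this space as a hyperplane in $\mathbb C\times\mathbb R^2=\mathbb R^4$. Fix $\sigma:=1/100$. We will use the fact that two vectors, each within $\|u\|/10$ of a vector $u\ne0$, have positive inner product.

**Lemma 5.1** (Corrugated Hyperplane)**.** *For every $\delta>0$ there is a $C^\infty$ embedding $F:\mathbb R^3\to\mathbb R^4$, with image $M$, having the following properties.*

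(a) *$F(p)=p$ for $\|p\|\ge1/2$, and $\|F(p)-p\|\le\sigma$ for all $p$.*

(b) *With $a:=F(0)$, some $b\in F(\frac14\mathbb B)$ satisfies $\|a-b\|\le\delta$ and $d_M(a,b)\ge1/6$.*

(c) *Every $p\in\mathbb R^3$ is of at least one of two types.*

- Flat type: *$\|\partial_\xi F(p)-\xi\|\le\|\xi\|/10$ and $\|F(p+\xi)-F(p)-\xi\|\le\|\xi\|/10$ for all $\xi$.*
- Curved type: *$\|p\|<1/2$, and there is $\rho\in(0,1/4)$ with two properties. No nonzero chord $F(p')-F(p)$ of length at most $\rho$ is normal to $M$ at $F(p)$. For each unit normal $\nu$ at $F(p)$, some $\xi\ne0$ satisfies $\rho\langle\nu,\partial_\xi^2F(p)\rangle\ge\|\partial_\xi F(p)\|^2$.*

*Proof.* **Step 1: profiles and constants.** There are an open interval $I\subset(0,1)$, a number $q\in(0,1)$, and smooth $1$-periodic functions $g,\omega$ such that
$$|g'|\le\sigma,\quad g''=2\sigma\text{ on }I,\quad\operatorname{supp}\omega\subset I+\mathbb Z,\quad\int_0^1\omega=1,\quad0\le\omega\le q\sqrt{1+g'^2}. \tag{5.2}$$
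Indeed, take $I=(h,1-h)$ with $h>0$ so small that $\int_I\sqrt{1+\sigma^2(2t-1)^2}\,dt>1$. Let $g'$ be $\sigma(2t-1)$ times a cutoff that is symmetric about $1/2$, equals $1$ on $I$, and vanishes near $0$ and $1$. To obtain $\omega$, multiply $\sqrt{1+g'^2}$ by a cutoff supported in $I$, keeping the integral greater than $1$, and normalize. Put $g_k:=(-1)^kg$.

Fix $N$ with $q^N\le\min\{\delta/2,1/4\}$, and let $\varepsilon:=2^{-N-1}q^N$. Define linear forms
$$\ell_k(w,z):=w+\varepsilon\langle v_k,z\rangle\qquad(k\ge1),$$
where $v_k$ runs cyclically through $(0,0),(1,0),(0,1)$. Any three consecutive forms are linearly independent. Let $\xi_k$ be determined by
$$\ell_k(\xi_k)=1,\qquad\ell_{k+1}(\xi_k)=\ell_{k+2}(\xi_k)=0.$$
Set $A:=2^{N+1}\|g\|_\infty$ and $R:=2\sigma^{-1}4^{N+1}\max_k\|\xi_k\|^2$.

**Step 2: the recursion.** Start with $X_0(w,z):=w$, $U_0:=\operatorname{int}\frac12\mathbb B$ and $C_0:=\frac14\mathbb B$. For $k=1,\dots,N$, choose a smooth $\chi_k:\mathbb R^3\to[0,1]$ with compact support in $U_{k-1}$ and equal to $1$ near $C_{k-1}$. Then choose a large frequency $\lambda_k$ and define
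$$X_k:=X_{k-1}+\frac{i}{\lambda_k}\,\chi_k\,(\partial_wX_{k-1})\,g_k(\lambda_k\ell_k),$$
$$U_k:=\operatorname{int}\{\chi_k=1\}\cap\{\lambda_k\ell_k\in I+\mathbb Z\},\qquad C_k:=C_{k-1}\cap\{\lambda_k\ell_k\in\operatorname{supp}\omega\}.$$
The set $C_k$ is compact, $U_k$ is open, and $C_k\subset U_k\subset\operatorname{supp}\chi_k\subset U_{k-1}$. Put $F_k(w,z):=(X_k(w,z),z)$ and $F:=F_N$.

The frequencies are chosen in order. Every $O(\cdot)$ arising from stage $k$ is uniform in $p$, with a constant depending only on objects chosen before $\lambda_k$. Each of the finitely many requirements below is therefore met by taking each $\lambda_k$ large enough at its turn.

**Step 3: estimates.** Differentiation gives, inductively,
$$\partial_wX_k=(\partial_wX_{k-1})\big(1+i\chi_kg_k'(\lambda_k\ell_k)+O(1/\lambda_k)\big),$$
$$\nabla_zX_k=\nabla_zX_{k-1}+i\varepsilon\chi_k(\partial_wX_{k-1})\,g_k'(\lambda_k\ell_k)\,v_k+O(1/\lambda_k).$$
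Since $\varepsilon2^N\le1/2$, we can arrange that
$$\Big|\frac{\partial_wX_k}{\partial_wX_{k-1}}-1\Big|\le1.1\sigma,\qquad\|\nabla_zX_k\|\le\sigma, \tag{5.3}$$
$$\frac12\prod_{j\le k}\sqrt{1+\chi_j^2\,g'(\lambda_j\ell_j)^2}\le|\partial_wX_k|\le2^k. \tag{5.4}$$
Require $\lambda_1>4R$ and $\lambda_{k+1}\ge2\lambda_k$. Summing the amplitudes, and taking $\lambda_k$ large, we obtain
$$\|F_m-F_{k-1}\|_\infty\le A/\lambda_k\le\sigma\operatorname{dist}(\operatorname{supp}\chi_k,\ \mathbb R^3\setminus U_{k-1})\qquad(k\le m\le N). \tag{5.5}$$
The difference $F_m-F_{k-1}$ is supported in $\operatorname{supp}\chi_k$. In particular, (a) holds.

Before choosing $\lambda_k$, choose $r_k>0$ so that
$$\Big|\frac{\partial_wX_{k-1}(p')}{\partial_wX_{k-1}(p)}-1\Big|\le\sigma\qquad\text{whenever }\|p'-p\|\le r_k.$$
We take $r_1=\infty$. Given $p$ and $k$, define the linear map $P(w,z):=(\partial_wX_{k-1}(p)\,w,\ z)$. By (5.4), $\|P\xi\|\ge\|\xi\|/2$. Since $(1+1.1\sigma)^4-1<4.5\sigma$, (5.3) gives
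$$\|\partial_\xi F_m(p')-P\xi\|\le5\sigma\|P\xi\|\qquad\text{if }k-1\le m\le\min\{k+2,N\}\text{ and }\|p'-p\|\le r_k. \tag{5.6}$$

Suppose inductively that $F_{k-1}$ is an embedding. It is the inclusion outside a compact set, so its inverse is uniformly continuous. We can thus require
$$\|F_{k-1}(p')-F_{k-1}(p)\|\le(R+2A)/\lambda_k\quad\Longrightarrow\quad\|p'-p\|\le r_k. \tag{5.7}$$
If $F_k(p')=F_k(p)$, then (5.5) and (5.7) give $\|p'-p\|\le r_k$. Integrating (5.6) along the segment $[p,p']$ then gives $p'=p$. So $F_k$ is a proper injective immersion, and hence an embedding.

Finally, we can arrange that on $U_j$,
$$\big|\partial_{\xi_j}^2X_m-2\sigma(-1)^j\lambda_j\,i\,\partial_wX_{j-1}\big|\le\sigma^2\lambda_j\qquad(1\le j\le m\le\min\{j+2,N\}). \tag{5.8}$$
Indeed, on $U_j$ we have $\chi_j=1$ and $g_j''(\lambda_j\ell_j)=2\sigma(-1)^j$. Thus $\partial_{\xi_j}^2X_j$ equals the displayed main term up to an error bounded independently of $\lambda_j$. The phases $\ell_{j+1}$ and $\ell_{j+2}$ are constant along $\xi_j$. Hence stages $j+1$ and $j+2$ contribute only $O(1/\lambda_{j+1})$ and $O(1/\lambda_{j+2})$.

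**Step 4: proof of (c).** Fix $p$. Let $d$ be the largest index with $p\in U_d$, and let $d:=-1$ if there is none. Put
$$m:=\min\{d+1,N\},\qquad k:=\max\{d-1,1\}.$$
Then $k-1\le m\le k+2$. Either $m=N$ or $p\notin U_m$. In both cases $F=F_m$ near $p$, and
$$\|F(p')-F_m(p')\|\le\sigma\|p'-p\|\qquad\text{for all }p'.$$
This is trivial for $m=N$, and follows from (5.5) at stage $m+1$ otherwise. Together with (5.6), it gives
$$\|F(p')-F(p)-P(p'-p)\|\le7\sigma\|P(p'-p)\|\qquad\text{if }\|p'-p\|\le r_k. \tag{5.9}$$

If $d\le1$, then $k=1$, $P$ is the inclusion, and $r_1=\infty$. By (5.6) and (5.9), $p$ is of flat type.

Suppose $d\ge2$, so that $p\in U_{k+1}\subset U_k\subset U_0$. Put $\rho:=R/\lambda_k<1/4$. If $0<\|F(p')-F(p)\|\le\rho$, then (5.5) and (5.7) give $\|p'-p\|\le r_k$. By (5.6) and (5.9), the chord has positive inner product with the tangent vector $\partial_{p'-p}F(p)$. It is therefore not normal.

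Let $\nu=(\nu_1,\nu_2)\in\mathbb C\times\mathbb R^2$ be a unit normal at $F(p)$. Orthogonality to the partial derivatives of $F_m$ gives
$$\nu_1=\pm|\nu_1|\,\frac{i\,\partial_wX_m(p)}{|\partial_wX_m(p)|},\qquad\|\nu_2\|\le\sigma|\nu_1|.$$
Choose $j\in\{k,k+1\}$ so that $(-1)^j$ is the sign in this formula. Then $p\in U_j$ and $j\le m\le j+2$. By (5.3), the angle between $\partial_wX_m(p)$ and $\partial_wX_{j-1}(p)$ is at most $4\sigma$. Using $|\nu_1|\ge0.99$, (5.4) and (5.8), we get
$$\langle\nu,\partial_{\xi_j}^2F(p)\rangle\ge0.99\cos(4\sigma)\,\sigma\lambda_j-\sigma^2\lambda_j\ge\sigma\lambda_k/2.$$
Also $\|\partial_{\xi_j}F(p)\|^2\le4^{N+1}\|\xi_j\|^2\le R\sigma/2$. Hence $p$ is of curved type.

**Step 5: proof of (b).** We construct a function that is close to $w$ but has small gradient along $F(C_0)$. Let $\eta$ be a periodic primitive of $\omega-1$, and put
$$W_0:=1,\qquad W_k:=\prod_{j\le k}\omega(\lambda_j\ell_j),\qquad f:=w+\sum_{k=1}^N\frac{W_{k-1}\,\eta(\lambda_k\ell_k)}{\lambda_k}.$$
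Since $W_{k-1}\eta'(\lambda_k\ell_k)=W_k-W_{k-1}$,
$$\partial_wf=W_N+\sum_kO(1/\lambda_k),\qquad\nabla_zf=\varepsilon\sum_k(W_k-W_{k-1})v_k+\sum_kO(1/\lambda_k).$$
Here $|W_k-W_{k-1}|\le2^{k-1}$, because $0\le\omega\le2$. We can therefore arrange that
$$|f-w|\le q^N/6,\qquad|\partial_wf-W_N|\le q^N/2,\qquad\|\nabla_zf\|\le q^N,\qquad2A/\lambda_1\le q^N.$$

A point of $C_0$ at which $W_N\ne0$ lies in $C_N$, where every $\chi_k$ equals $1$. By (5.2) and (5.4), $W_N\le2q^N|\partial_wX_N|$ throughout $C_0$. Hence $|\partial_wf|\le3q^N|\partial_wX_N|$ there. With (5.3), this gives
$$|\partial_\xi f|\le\frac{\sqrt{10}}{1-\sigma}\,q^N\|\partial_\xi F\|\le4q^N\|\partial_\xi F\|\qquad\text{on }C_0. \tag{5.10}$$

Let $p_1:=(q^N,0)$ and $b:=F(p_1)$. Then $\|a-b\|\le2q^N\le\delta$ and $f(p_1)-f(0)\ge2q^N/3$. By (5.10), a curve in $F(C_0)$ from $a$ to $b$ has length at least $1/6$. A curve in $M$ that starts at $a$ and leaves $F(C_0)$ has length at least $1/4-2\sigma>1/6$, by (a). Thus $d_M(a,b)\ge1/6$. □

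**5.2. Assembly.** We now place shrinking building blocks along a ray.

*Proof of Theorem 5.1.* For $j\ge2$, put $o_j:=(2^{-j},0,0)$, $s_j:=4^{-j}$ and $B_j:=o_j+s_j\mathbb B\subset\mathbb R^3$. These balls are disjoint. Choose $\delta_j>0$ so that $\varpi\le s_j/j^2$ on $(0,\delta_j]$. Let $F^j,M_j,a_j,b_j$ be given by Lemma 5.1 with $\delta=\delta_j$. Define
$$\Phi(p):=\begin{cases}o_j+s_jF^j\big((p-o_j)/s_j\big),&p\in B_j,\\ p,&p\notin\bigcup_jB_j,\end{cases}\qquad\Omega:=\Phi(\mathbb R^3).$$

A point of $B_j$ moves by at most $\sigma s_j$. It moves only if its distance from the complement of $B_j$ is at least $s_j/2$. Therefore
$$\|\Phi(p')-\Phi(p)-(p'-p)\|\le4\sigma\|p'-p\|\qquad\text{unless }p,p'\text{ lie in a common }B_j. \tag{5.11}$$
It follows that $\Phi$ is injective. It is also continuous and proper, it is a smooth immersion away from $0$, and $\Phi(p)=p+O(\|p\|^2)$. This proves (i), with $T_\Omega(0)=\mathbb R^3$.

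For (ii), let $x=\Phi(p)$ and $x'=\Phi(p')$ be distinct. Suppose first that $p$ lies outside all the balls, which includes $p=0$, or corresponds to a point of flat type. By Lemma 5.1(c) and (5.11), both $x'-x$ and the tangent vector $\partial_{p'-p}\Phi(p)$ are within $\|p'-p\|/10$ of $p'-p$. Hence $\operatorname{Proj}_{T_\Omega(x)}(x'-x)\ne0$.

Suppose next that $p\in B_j$ corresponds to a point $\hat p$ of curved type, with constant $\rho$. Assume $x'-x=s_jt\nu$ for a unit normal $\nu$ and some $t>0$. If $p'\in B_j$, then $t>\rho$ by Lemma 5.1(c). Otherwise (5.11) gives $t\ge(1-4\sigma)/2>\rho$. For the vector $\xi$ supplied by that lemma,
$$\|\partial_\xi F^j(\hat p)\|^2-t\langle\nu,\partial_\xi^2F^j(\hat p)\rangle\le(1-t/\rho)\,\|\partial_\xi F^j(\hat p)\|^2<0.$$
This is (5.1) for $\Phi$ at $p$, and (ii) follows.

For (iii), define
$$S(x):=\frac{s_j}{j}\max\Big\{0,\ \frac16-d_{M_j}\Big(a_j,\frac{x-o_j}{s_j}\Big)\Big\}\qquad\text{for }x\in\Phi(B_j),$$
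and $S:=0$ on the rest of $\Omega$. By Lemma 5.1(a), $S$ vanishes near $\Phi(\partial B_j)$. On a smooth submanifold $M$, one has $d_M(x,x')/\|x-x'\|\to1$ as $x'\to x$. Consequently,
$$\limsup_{x'\to x}\frac{|S(x')-S(x)|}{\|x'-x\|}\le\frac1j\qquad\text{for }x\in\Phi(B_j).$$
At all other points this upper limit is zero. At the origin this holds because $S(x)=O(\|x\|^2)$. Thus $S$ is continuous. Passing to convergent subsequences of difference quotients shows that the same bounds hold for the inner norms in Definition 2.2. Hence $c_S=0$.

The points $x_j:=o_j+s_ja_j$ and $x_j':=o_j+s_jb_j$ tend to $0$. They satisfy $\|x_j-x_j'\|\le\delta_j$ and $S(x_j)-S(x_j')=s_j/(6j)$. Therefore
$$\frac{|S(x_j)-S(x_j')|}{\varpi(\|x_j-x_j'\|)}\ge\frac j6\longrightarrow\infty.\qquad\square$$

**Remark 5.1.** Every closed ball centered at a point $x'\in\Omega$ meets $\Omega$ in a connected set. Otherwise the distance to $x'$ would attain a minimum on a nonempty relatively open and closed part of the intersection not containing $x'$. That point would be a local minimizer on $\Omega$, contrary to (ii). The same argument applies to the hypersurfaces $M$ of Lemma 5.1. Thus smooth closed hypersurfaces of $\mathbb R^4$ whose balls are all connected can have arbitrarily large ratios of intrinsic to Euclidean distance, in contrast with the bounds for arcs in [10, 11, 15].

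## 6. CONCLUSIONS

For locally closed paratingentially Lipschitzian sets of modulus at most $\kappa$, the best factor in the relative Aubin criterion is $\kappa$ over all dimensions, and is given by (1.3) in the plane. In $\mathbb R^4$, the first-order hypothesis cannot be replaced by the absence of spurious local minimizers, even when all spurious critical points are strict saddles.

Two questions remain open. We do not know the exact value of $K_n(\kappa)$ for fixed $n\ge3$ and $\kappa>1$, or whether it stays bounded as $\kappa\to\infty$. Theorem 5.1 does not decide this, since its set is not paratingentially Lipschitzian when $\varpi(t)=t$. We also do not know whether a counterexample without spurious local minimizers exists in dimension below four.
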